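\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\title{\bf Curvature Bounds for the $k$-Batch Greedy Strategy:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-batch greedy strategy builds a base of a matroid in $t$ stages,
taking the best feasible group of $k$ elements at each stage. For a
nondecreasing submodular objective with total curvature $\alpha_k$, Liu,
Zhang, Chong, and Pezeshki stated the harmonic bound $1/(1+\alpha_k)$ for
general matroids and the exponential bounds
$(1-(1-\alpha_k/t)^t)/\alpha_k\geq(1-e^{-\alpha_k})/\alpha_k$ for uniform
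matroids. We prove the harmonic bound directly from the definitions, with
one exchange per stage and no lemmas. The proof covers batches that lie
partly inside the optimal solution, a case that the earlier arguments omit.
This case matters: we give a task-assignment instance on which the first
exponential bound is false, for every $k\geq2$. We prove that the second,
$(1-e^{-\alpha_k})/\alpha_k$, holds under the original hypotheses.
\end{abstract}

\section{Introduction}

Coverage, assignment, and sensor-selection problems often take the form
\begin{equation}\label{problem}
\text{maximize } f(M)\quad\text{subject to } M\in\mathcal I,
\end{equation}
where $(X,\mathcal I)$ is a matroid of rank $K$ and $f$ is a nondecreasing
submodular function on $2^X$ with $f(\emptyset)=0$. The \emph{$k$-batch
greedy strategy} approximates an optimal solution $O$ by a set $S$ that it
assembles $k$ elements at a time. We study the ratio $f(S)/f(O)$ in terms of
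the \emph{total curvature} $\alpha_k$, the largest fraction of its value
that a $k$-element set can lose in the presence of the other elements.
Sections~II and~III give the precise definitions.

\subsection{Review of Previous Work}

For $k=1$, Nemhauser, Wolsey, and Fisher \cite{NWF,FNW} obtained the ratios
$1-1/e$ for uniform matroids and $1/2$ for general matroids. The paper
\cite{NWF} also treats batches under a uniform matroid, without curvature.
Conforti and Cornu\'ejols \cite{CC} refined both ratios for $k=1$ by means
of $\alpha_1$.

Liu, Zhang, Chong, and Pezeshki \cite{LZCP} introduced $\alpha_k$. Write
$h(x,t)=(1-(1-x/t)^t)/x$, and let $K=tk$. Their Theorem~3 is the harmonic
bound
\begin{equation}\label{H}
f(S)\geq\frac{1}{1+\alpha_k}f(O)
\end{equation}
for every matroid. Their Theorem~4 asserts, for uniform matroids, that
\begin{equation}\label{E1}
f(S)\geq h(\alpha_k,t)f(O),
\end{equation}
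and hence that
\begin{equation}\label{E2}
f(S)\geq\frac{1-e^{-\alpha_k}}{\alpha_k}f(O).
\end{equation}
(Both factors are read as $1$ when $\alpha_k=0$.) The journal version
\cite{LZCP2} extends these statements to the case in which $k$ does not
divide $K$.

These two papers contain the only arguments for \eqref{H} with general $k$
that we know. Both partition $O$ into blocks by backward induction, estimate
the value of the union of the greedy and optimal sets in two propositions,
and then compare blocks with batches. Both treat each batch as either
contained in $O$ or disjoint from $O$, which need not be so when $k\geq2$.
Recently, Neagu, Pemmaraju, and Adhikari \cite{NPA} proved curvature bounds
that allow such overlap. They use a single-element curvature and a different
algorithm, which takes the $k$ largest individual gains.

\subsection{Main Results and Contribution}

Our main contribution is a short proof of \eqref{H} for every matroid and
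every batch size. It needs no advance partition of $O$, no auxiliary
curvature, and no cases. We move the optimal solution toward the greedy one
and bound the loss at each move. This device is well known; see Mestre
\cite{Mestre} for linear objectives and Buchbinder et al.\ \cite{BFNS} for
unconstrained submodular maximization. The observation added here is that
two consecutive solutions should be compared through the set left after
deleting the \emph{whole} new batch, including any of its elements that were
already present. Curvature is then applied only to sets of exactly $k$
elements.

We cannot prove \eqref{E1}, because it is false for every $k\geq2$. We prove
\eqref{E2} in full, together with a replacement for \eqref{E1} when
$|X|\geq K+k$. This part is elementary, but it is longer than the invalid
argument it replaces.

Section~II fixes notation and recalls the bounds for $k=1$. Section~III
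proves \eqref{H} and \eqref{E2}. Section~IV gives the counterexample to
\eqref{E1}, and Section~V concludes.

\section{Preliminaries}

\subsection{Sets and Curvature}

A \emph{matroid} consists of a finite set $X$ and a nonempty family
$\mathcal I\subseteq2^X$ that is closed under taking subsets and has the
\emph{augmentation} property: if $A,B\in\mathcal I$ and $|A|<|B|$, then
$A\cup\{x\}\in\mathcal I$ for some $x\in B\setminus A$. The maximal members
of $\mathcal I$ are the \emph{bases}, and their common size $K$ is the
\emph{rank}. The matroid is \emph{uniform} if every $K$-element set is a
base.

Throughout, $f$ is nondecreasing and submodular, with $f(\emptyset)=0$. As in
\cite{CC,LZCP}, we write $\varrho_T(A)=f(A\cup T)-f(A)$. Submodularity says
that
\begin{equation}\label{sub}
\varrho_T(A)\geq\varrho_T(B)\qquad\text{if } A\subseteq B
\text{ and } T\cap B=\emptyset.
\end{equation}
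The total curvature for batch size $k$ is \cite{LZCP}
\[
\alpha_k=\max\left\{1-\frac{\varrho_J(X\setminus J)}{f(J)}:\
|J|=k,\ f(J)>0\right\}\in[0,1],
\]
with $\alpha_k=0$ if $f$ vanishes identically. By \eqref{sub},
\begin{equation}\label{curv}
\varrho_J(A)\geq(1-\alpha_k)f(J)\qquad\text{if } |J|=k
\text{ and } J\cap A=\emptyset.
\end{equation}

\subsection{Harmonic and Exponential Bounds for Single Elements}

Conforti and Cornu\'ejols \cite{CC} showed that the $1$-batch greedy strategy
attains the ratio $1/(1+\alpha_1)$ on any matroid and the ratio
$h(\alpha_1,K)$ on a uniform matroid. We use neither result. Both are
recovered in Section~III.

\section{Main Results}

We first describe the strategy, and then treat general and uniform matroids
in turn.

\subsection{Strategy Formulation}

Fix $1\leq k\leq K$, let $t=\lceil K/k\rceil$, and abbreviate $\alpha_k$ to
$\alpha$.

\smallskip
Step 1: Put $S^0=\emptyset$.

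Step 2: For $i=1,\dots,t$, call $J\subseteq X\setminus S^{i-1}$ a
\emph{candidate at stage $i$} if $S^{i-1}\cup J\in\mathcal I$ and
$|J|=\min\{k,K-|S^{i-1}|\}$. Choose a candidate $J_i$ with the largest gain
$g_i=\varrho_{J_i}(S^{i-1})$, breaking ties arbitrarily, and put
$S^i=S^{i-1}\cup J_i$.

Step 3: Return $S=S^t$.
\smallskip

If $k$ divides $K$, then $J_{i+1}$ is also a candidate at stage $i$, so
$g_1\geq\dots\geq g_t\geq0$ by \eqref{sub}. In particular, stopping at the
first zero gain, as in \cite{LZCP}, does not change $f(S)$. Since $f$ is
nondecreasing, we take the optimal solution $O$ of \eqref{problem} to be a
base.

\subsection{Harmonic Bound in Terms of the Total Curvature}

\begin{Theorem}\label{thm:harmonic}
For every matroid, $f(O)\leq f(S)+\alpha_kf(S^{t-1})$. In particular,
\[
f(S)\geq\frac{1}{1+\alpha_k}f(O).
\]
\end{Theorem}

\begin{proof}
We construct bases $O_i\supseteq S^i$, starting from $O_0=O$. For
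$1\leq i<t$, obtain $O_i$ by augmenting $S^i$ to a base with elements of
$O_{i-1}$. The set $R=O_i\setminus J_i$ has $K-k$ elements and satisfies
$S^{i-1}\subseteq R\subseteq O_{i-1}$. Hence $J=O_{i-1}\setminus R$ is a
candidate at stage $i$. By \eqref{sub} and \eqref{curv},
\begin{align*}
f(O_{i-1})-f(R)&=\varrho_J(R)\leq\varrho_J(S^{i-1})\leq g_i,\\
f(O_i)-f(R)&=\varrho_{J_i}(R)\geq(1-\alpha)f(J_i)\geq(1-\alpha)g_i.
\end{align*}
Thus $f(O_{i-1})-f(O_i)\leq\alpha g_i$, and summing gives
$f(O)\leq f(O_{t-1})+\alpha f(S^{t-1})$. Finally, $f(O_{t-1})\leq f(S)$,
because $O_{t-1}\setminus S^{t-1}$ is a candidate at stage $t$.
\end{proof}

\noindent\emph{Remarks}
\begin{itemize}
\item The sets $J$ and $J_i$ may intersect, so partial overlap needs no
separate treatment.
\item We did not assume that $k$ divides $K$. Theorem~\ref{thm:harmonic}
therefore contains both \cite[Theorem~3]{LZCP} and
\cite[Theorem~3.1]{LZCP2}.
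\end{itemize}

\subsection{Exponential Bound in Terms of the Total Curvature}

The next two propositions are known, and we prove them for completeness. The
first is a form of \cite[Lemmas~1.1 and~1.2]{LSV}. The second says that
$\alpha_l\leq\alpha_k$ for $l\geq k$; see \cite{LZCP,LZCP2}.

\begin{Proposition}\label{prop:avg}
Let $P$ and $Q\neq\emptyset$ be disjoint subsets of $X$, and let $Y$ be a
uniformly random $l$-element subset of $Q$. Then
\[
\E\,\varrho_Y(P)\geq\frac{l}{|Q|}\varrho_Q(P)\geq
\E\,\varrho_Y\bigl(P\cup(Q\setminus Y)\bigr).
\]
\end{Proposition}

\begin{proof}
Add the elements of $Q$ to $P$ in a fixed order, and let $w_x$ be the gain
when $x$ is added. Then $\sum_{x\in Q}w_x=\varrho_Q(P)$, and \eqref{sub}
gives
$\varrho_Y(P)\geq\sum_{x\in Y}w_x\geq\varrho_Y(P\cup(Q\setminus Y))$. Take
expectations.
\end{proof}

\begin{Proposition}\label{prop:large}
If $|Z|\geq k$ and $Z\cap A=\emptyset$, then
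$\varrho_Z(A)\geq(1-\alpha)f(Z)$.
\end{Proposition}

\begin{proof}
Let $J$ be a uniformly random $k$-element subset of $Z$. By
Proposition~\ref{prop:avg} and \eqref{curv},
\[
\frac{k}{|Z|}\varrho_Z(A)\geq\E\,\varrho_J\bigl(A\cup(Z\setminus J)\bigr)
\geq(1-\alpha)\,\E f(J)\geq(1-\alpha)\frac{k}{|Z|}f(Z).\qedhere
\]
\end{proof}

Now let the matroid be uniform, with $K=tk$ and $t\geq2$. For a stage $j$
with $1\leq j<t$, put
\[
P=S^j,\qquad A=P\cap O,\qquad B=P\setminus O,\qquad C=O\setminus P,
\qquad\beta=|B|/k.
\]
Then $|C|=(t-j+\beta)k$. Define
\[
\sigma=\frac{\varrho_C(P)}{t-j+\beta},\qquad
\Delta_j=\beta\sigma-\varrho_B(O).
\]
Every $k$-element subset of $C$ is a candidate at stage $j+1$, so
$\sigma\leq g_{j+1}$ by Proposition~\ref{prop:avg}. The identity
$f(O)+\varrho_B(O)=f(P)+\varrho_C(P)$ therefore gives
\begin{equation}\label{gap}
f(O)\leq f(S^j)+(t-j)g_{j+1}+\Delta_j.
\end{equation}
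The following three lemmas serve to bound $\Delta_j$. Write
$B_i=J_i\setminus O$ and $\beta_i=|B_i|/k\in[0,1]$, so that
$\beta=\beta_1+\dots+\beta_j$.

\begin{Lemma}\label{lem:B}
For every $W\subseteq J_1\cap O$, including $W=\emptyset$,
\[
\varrho_B(W)\geq\sum_{i=1}^j\beta_ig_{i+1}\geq\beta\sigma.
\]
\end{Lemma}

\begin{proof}
Let $i\leq j$. By Proposition~\ref{prop:avg}, some $D\subseteq J_{i+1}$ with
$|D|=|B_i|$ has $\varrho_D(S^i)\geq\beta_ig_{i+1}$. Since
$(J_i\setminus B_i)\cup D$ is a candidate at stage $i$,
\[
\varrho_{B_i}(W\cup B_1\cup\dots\cup B_{i-1})
\geq\varrho_{B_i}(S^i\setminus B_i)
\geq\varrho_D(S^i\setminus B_i)\geq\beta_ig_{i+1}.
\]
Sum over $i$, and use $g_{i+1}\geq g_{j+1}\geq\sigma$.
\end{proof}

If $|B|<k$, we must enlarge $B$ before applying curvature. We do so with
elements outside $O$ when there are enough of them, and with elements of $O$
otherwise. Write $[x]_+=\max\{x,0\}$.

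\begin{Lemma}\label{lem:outside}
If $|X|\geq K+k$, then
$\Delta_j\leq\sum_{i=2}^{j+1}[\,g_{j+1}-(1-\alpha)g_i\,]_+$ for
$1\leq j<t$.
\end{Lemma}

\begin{proof}
If $|B|\geq k$, then Proposition~\ref{prop:large} and Lemma~\ref{lem:B} give
$\Delta_j\leq\sum_{i=1}^j\beta_i(g_{j+1}-(1-\alpha)g_{i+1})$, which suffices.

If $|B|<k$, choose $Y\subseteq X\setminus(O\cup B)$ with $|Y|=k-|B|$, and
put $u=\varrho_Y(O\cup B)$. By \eqref{curv}, \eqref{sub}, and
Lemma~\ref{lem:B},
\[
\varrho_B(O)+u=\varrho_{B\cup Y}(O)\geq(1-\alpha)f(B\cup Y)
\geq(1-\alpha)(\beta\sigma+u),
\]
so $\Delta_j\leq\alpha(\beta\sigma+u)$. By Proposition~\ref{prop:avg}, some
$D\subseteq C$ with $|D|=|B|$ has $\varrho_D(P)\geq\beta\sigma$. The set
$D\cup Y$ is a candidate at stage $j+1$, so
$\beta\sigma+u\leq\varrho_{D\cup Y}(P)\leq g_{j+1}$. Hence
$\Delta_j\leq\alpha g_{j+1}$, which is the last term of the stated sum.
\end{proof}

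\begin{Lemma}\label{lem:inside}
If $|X|<K+k$, then $2\Delta_{t-1}\leq\alpha f(S)$.
\end{Lemma}

\begin{proof}
Take $j=t-1$ and write $\Delta=\Delta_{t-1}$. Here $\beta<1$,
$|C|=(1+\beta)k$, and $f(S)\geq g_1+(t-1)\sigma\geq2\sigma$. If
$\beta\leq\alpha$, then $\Delta\leq\alpha\sigma$ and we are done.

Let $\beta>\alpha$, and define $\delta\geq0$ by
$\varrho_C(A)=(1+\beta)(\sigma+\delta)$. Proposition~\ref{prop:large} gives
$\varrho_C(P)\geq(1-\alpha)f(C)\geq(1-\alpha)\varrho_C(A)$, that is,
$\sigma\geq(1-\alpha)(\sigma+\delta)$. Hence
\begin{equation}\label{delta}
(1-\beta)\delta\leq(1-\alpha)\delta\leq\alpha\sigma.
\end{equation}
For any $Y\subseteq O$ with $|Y|=k-|B|$, we have
$\varrho_B(O)=\varrho_{B\cup Y}(O\setminus Y)-\varrho_Y(O\setminus Y)$. By
\eqref{curv},
\begin{equation}\label{pad}
\Delta\leq\beta\sigma+\varrho_Y(O\setminus Y)-(1-\alpha)f(B\cup Y).
\end{equation}
Since $|J_1\cap O|\geq k-|B|$, we may choose $Y\subseteq J_1\cap O$. Using
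$\varrho_Y(O\setminus Y)\leq f(Y)$ and $f(B\cup Y)\leq g_1$, we obtain
\begin{equation}\label{first}
\Delta\leq\alpha g_1+\beta\sigma-\varrho_B(Y).
\end{equation}

\emph{Case $t\geq3$.} By \eqref{first} and Lemma~\ref{lem:B},
$\Delta\leq\alpha g_1$. Now take $Y$ in \eqref{pad} to be a uniformly random
subset of $C$ of size $k-|B|$. Proposition~\ref{prop:avg} and
Lemma~\ref{lem:B} give
\[
\E\,\varrho_Y(O\setminus Y)\leq(1-\beta)(\sigma+\delta),\qquad
\E f(B\cup Y)\geq f(B)+\E\,\varrho_Y(P)\geq\beta\sigma+(1-\beta)\sigma.
\]
Thus $\Delta\leq\alpha\sigma+(1-\beta)\delta\leq2\alpha\sigma$ by
\eqref{delta}. Adding the two bounds gives
$2\Delta\leq\alpha(g_1+2\sigma)\leq\alpha f(S)$.

\emph{Case $t=2$.} Now $J_1=A\cup B$, and $Y=A$ in \eqref{first}. For every
$D\subseteq C$ with $|D|=|B|$, the set $A\cup D$ is a candidate at stage~$1$.
Hence $\varrho_B(A)\geq\beta(\sigma+\delta)$ by Proposition~\ref{prop:avg},
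and \eqref{first} gives $\Delta\leq\alpha g_1-\beta\delta$. Also,
\[
\varrho_B(O)=\varrho_B(A)+\varrho_C(P)-\varrho_C(A)
=\varrho_B(A)-(1+\beta)\delta\geq\beta\sigma-\delta,
\]
so $\Delta\leq\delta$. Adding the two bounds and using \eqref{delta} gives
$2\Delta\leq\alpha(g_1+\sigma)\leq\alpha f(S)$.
\end{proof}

\begin{Theorem}\label{thm:exp}
For every uniform matroid of rank $K=tk$,
\[
f(S)\geq\frac{1-e^{-\alpha_k}}{\alpha_k}f(O).
\]
More precisely, $S$ is optimal if $t=1$, and the following hold if $t\geq2$.
\begin{itemize}
\item[(a)] If $|X|\geq K+k$, then $f(S)\geq h(\alpha_k',t)f(O)$, where
$\alpha_k'=t\alpha_k/(t-1+\alpha_k)$.
\item[(b)] If $|X|<K+k$, then $f(S)\geq f(O)/(1+\alpha_k/2)$.
\end{itemize}
\end{Theorem}

\begin{proof}
If $t=1$, then $O$ is a candidate at stage~$1$, so $S$ is optimal. Let
$t\geq2$.

(a) Put $N=t-1$ and $q=N/(N+\alpha)$. We truncate the gains at
$m=g_t/(1-\alpha)$, with $m=\infty$ if $\alpha=1$. Let
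\[
y_i=\min\{g_i,m\},\qquad s_l=\sum_{i=2}^ly_i,\qquad V=f(O)-f(S)+s_t.
\]
Since $y_i\leq g_i$,
\begin{equation}\label{V}
V\leq f(O)-f(S^l)+s_l\qquad(1\leq l\leq t).
\end{equation}
Since also $(1-\alpha)y_i\leq g_t\leq g_l$, we have
$[\,g_l-(1-\alpha)g_i\,]_+\leq g_l-(1-\alpha)y_i$. So \eqref{gap} and
Lemma~\ref{lem:outside}, with $j=l-1$, give
$f(O)\leq f(S^l)+Ng_l-(1-\alpha)s_l$. By \eqref{V},
\begin{equation}\label{rec}
V\leq\alpha s_l+Ng_l\qquad(2\leq l\leq t).
\end{equation}
If $m$ is finite, the case $l=t$ yields
$V\leq\alpha Nm+N(1-\alpha)m=Nm$. Therefore \eqref{rec} remains true with
$g_l$ replaced by $y_l=s_l-s_{l-1}$, and it then reads
$s_l\geq q(s_{l-1}+V/N)$. Starting from $s_1=0$, we get $s_t\geq\gamma V$,
where $\gamma=(q+\dots+q^N)/N\leq1$.

Proposition~\ref{prop:avg} gives $g_1\geq f(O)/t$, so $V\leq Nf(O)/t$ by
\eqref{V} with $l=1$. Hence
$f(O)-f(S)=V-s_t\leq(1-\gamma)Nf(O)/t$. Since $q=1-\alpha_k'/t$, this says
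that
\[
f(S)\geq\frac{1+q+\dots+q^N}{t}f(O)=h(\alpha_k',t)f(O).
\]
By the weighted arithmetic--geometric mean inequality and
$q^N\geq e^{-\alpha}$,
\[
h(\alpha_k',t)=\int_0^1(1-x+xq)^N\,dx\geq\int_0^1q^{Nx}\,dx
\geq\int_0^1e^{-\alpha x}\,dx=\frac{1-e^{-\alpha}}{\alpha}.
\]

(b) By \eqref{gap} and Lemma~\ref{lem:inside},
$f(O)\leq f(S)+\Delta_{t-1}\leq(1+\alpha/2)f(S)$. The inequality
$1/(1+\alpha/2)\geq(1-e^{-\alpha})/\alpha$ is a rearrangement of
$\tanh(\alpha/2)\leq\alpha/2$.
\end{proof}

\noindent\emph{Remarks}
\begin{itemize}
\item If $\alpha_k=1$, then $\alpha_k'=1$, and part (a) gives the ratio
$1-(1-1/t)^t$ of \cite{NWF}.
\item The bound \eqref{E1} does hold if every batch is contained in $O$ or
disjoint from $O$, and in particular if $k=1$. In that case \eqref{curv},
applied batch by batch, gives
$\varrho_B(O)\geq(1-\alpha)\sum_{i\leq j}\beta_ig_i$. Hence
$\Delta_j\leq\sum_{i\leq j}(g_{j+1}-(1-\alpha)y_i)$. Redefine
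$s_l=y_1+\dots+y_l$ and $V=f(O)-f(S)+s_t\leq f(O)$. Then \eqref{gap} and
$f(O)\leq tg_1$ give $V\leq\alpha s_{l-1}+tg_l$ for $1\leq l\leq t$. The
case $l=t$ gives $V\leq tm$, so $g_l$ may again be replaced by $y_l$. The
recursion yields $s_t\geq h(\alpha,t)V$, and thus
$f(O)-f(S)\leq(1-h(\alpha,t))f(O)$.
\item By Proposition~\ref{prop:large}, the factors in \eqref{H} and
\eqref{E2} are nondecreasing in $k$, as asserted in \cite{LZCP}.
\end{itemize}

\section{Application: Task Assignment}

We now disprove \eqref{E1}, using the task-assignment objective considered
in \cite{LZCP}. There are $n$ subtasks and a set $X$ of agents, and agent $a$
completes subtask $i$ with probability $p_i(a)$. Omitting the normalizing
factor $1/n$, the objective is
\[
f(T)=\sum_{i=1}^n\Bigl(1-\prod_{a\in T}(1-p_i(a))\Bigr).
\]
This function is nondecreasing and submodular. When all the probabilities
are $0$ or $1$, it counts the subtasks covered by $T$.

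\begin{Theorem}\label{thm:counter}
For every $k\geq2$, there is an instance with a uniform matroid of rank $2k$
and a $k$-batch greedy solution $S$ such that $\alpha_k=1/k$ and
\[
\frac{f(S)}{f(O)}=1-\frac{1}{2(k+1)}<1-\frac{1}{4k}=h(\alpha_k,2).
\]
\end{Theorem}

\begin{proof}
Arrange $(k+1)^2$ subtasks in a square grid. Take $k+1$ \emph{row agents},
one covering each row, and one \emph{column agent} covering the first
column. Add $k-1$ \emph{private agents}, each covering $k+1$ further
subtasks that no other agent covers.

For a set $J$ of $k$ agents, $f(J)-\varrho_J(X\setminus J)$ counts the
subtasks covered by both $J$ and $X\setminus J$. If $J$ contains $r$ row
agents, then
\[
1-\frac{\varrho_J(X\setminus J)}{f(J)}=
\begin{cases}
\dfrac{k+1-r}{k(k+1)-r}&\text{if $J$ contains the column agent},\\[3mm]
\dfrac{r}{k(k+1)}&\text{otherwise}.
\end{cases}
\]
Both expressions are at most $1/k$, and the first equals $1/k$ when $r=0$.
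So $\alpha_k=1/k$.

The $2k$ row and private agents cover every subtask, so $f(O)=2k(k+1)$. No
$k$ agents cover more than $k(k+1)$ subtasks, so the strategy may take the
column agent and the private agents as $J_1$. Then $J_2$ consists of $k$ row
agents and gains $k^2$. Thus $f(S)=2k(k+1)-k$. Finally, $h(x,2)=1-x/4$.
\end{proof}

\noindent\emph{Remarks}
\begin{itemize}
\item For $k=2$ there are five agents. The strategy covers $10$ of the $12$
subtasks, whereas \eqref{E1} promises $10.5$.
\item The failure does not depend on ties. Add a subtask that only the column
agent can complete, with a small probability $\varepsilon>0$. The choice of
$J_1$ becomes unique, and the strict inequality persists by continuity.
\item The proof of \eqref{E1} in \cite{LZCP} relies on
$f(O\cup S^j)-f(O)\geq(1-\alpha_k)f(S^j)$. Here the left side is zero and
the right side is positive. The same instance violates
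\cite[Proposition~2]{LZCP}, which is used there to derive \eqref{H}: the
batch $J_1$ appears in none of its sums, and its upper bound on $f(O)$
equals $k(k+1)$.
\end{itemize}

\section{Conclusion}

The harmonic bound $1/(1+\alpha_k)$ follows from one fact: inserting the next
greedy batch into a base that contains the earlier ones costs at most
$\alpha_k$ times the gain of that batch. For uniform matroids, the bound
$(1-e^{-\alpha_k})/\alpha_k$ holds whenever $k$ divides the rank. The sharper
bound $h(\alpha_k,t)$ holds for $k=1$, but fails at $t=2$ for every
$k\geq2$. We have not determined the exact worst-case ratio for given $k$,
$t$, and $\alpha_k$.

\end{document}
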